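\documentclass{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfo}{\mathbf{o}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\onev}{\mathbf{1}}
\newcommand{\round}[1]{\left\lceil #1\right\rfloor}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\emin}{e_{\min}}
\newcommand{\emax}{e_{\max}}
\newcommand{\RZ}{\operatorname{RZ}}
\newcommand{\dotp}{\operatorname{dot}}
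\newcommand{\trunc}{\operatorname{trunc}}
\newcommand{\emb}{\operatorname{emb}}
\newcommand{\REG}{\mathsf{REG}}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\Lpoly}{\mathsf{L}/\mathsf{poly}}

\begin{document}
\title{Tensor-Core Transformers Recognize Exactly the Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing analyses of fixed-precision transformers place them in $\AC^0$, so that they cannot even compute parity. These analyses round a sum either once or after every addition. The tensor cores of GPUs do neither: they add $K$ products to an accumulator in one step, keeping $g$ extra alignment bits. We characterize the expressive power of transformers under this arithmetic and find a sharp threshold. If $K\ge2^g+2$, then causal fixed-precision transformers with periodic positional encoding recognize exactly the regular languages. Two attention layers suffice for all input lengths, and $\log_2m+O(\log\log m)$ accumulator bits are necessary and sufficient for the automata with $m$ states. With constant depth and polynomial width, these transformers recognize exactly $\NC$ in a fixed format and exactly $\Lpoly$ at logarithmic precision. If $K\le2^g+1$, then the two fixed-precision classes drop to $\REG\cap\AC$ and $\AC$. The published bfloat16 parameters of the NVIDIA A100 and H100 are above the threshold, and they suffice for every automaton with at most $2^{17}$ states.
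\end{abstract}

\section{Introduction}\label{sec:intro}
Transformers \citep{vaswani} are often asked to follow the state of a process through a long input. The simplest tasks of this kind are the regular languages, and a basic question is which of them a transformer can recognize in one forward pass. Depth logarithmic in the input length is enough for all of them \citep{liu}. At constant depth, transformers that round each long sum only once can be simulated in the circuit class $\TC$ \citep{merrill,chiang}. They therefore miss some regular languages unless $\TC=\NC$.

Several works have studied what happens when the number format is fixed. \citet{li24} show that constant-depth transformers with left-to-right rounded summation lie in $\AC$, even with polynomial width. Causal transformers without positional encoding have been characterized by the $\mathcal R$-trivial languages \citep{licotterell} and, under left-to-right rounded summation, by the star-free languages \citep{nowak}. No choice of rotary frequencies lets them compute parity \citep{rotary}. Round-off errors can also add expressive power. \citet{pph} prove that floating-point transformers can recover the order of distinct tokens, up to swapping the first two, without positional encoding. They also prove that these transformers lose the ability to count on long inputs. Representation theorems for fully-connected floating-point networks are given by \citet{hwang} and, for general reduction orders, by \citet{orders}.

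However, these models of summation do not describe the matrix multipliers on which transformers usually run. A tensor core takes an accumulator and a block of products, aligns them to their largest exponent, discards the low bits, and normalizes the sum once \citep{fasi,khattak}. This operation need not be monotone: a larger accumulator can produce a smaller result. The phenomenon was observed by \citet{fasi} and analyzed by \citet{mikaitis}, who showed that it can occur with four or more addends. It matters here because the $\AC$ bound of \citet{li24} is derived from the monotonicity of rounded addition. To our knowledge, its effect on expressive power has not been studied.

\subsection{Contributions}
We study transformers whose matrix products are computed by a tensor core with block size $K$ and $g$ extra alignment bits, and ask two questions.
\begin{itemize}
\item Can one such transformer simulate a given finite automaton on inputs of every length?
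\item What can such transformers compute with constant depth and polynomial width?
\end{itemize}
We answer both by exact characterizations, which depend on whether $K\ge2^g+2$.

If $K\ge2^g+2$, then a dot product with $P$ accumulator mantissa bits can apply an \emph{arbitrary} function to a set of $2^{P-g-4}$ accumulator values. We use this to simulate any automaton of that size with two attention layers and a periodic positional encoding, without padding or chain of thought. The languages recognized over all formats are then exactly the regular languages (Theorem~\ref{thm:regular}), and the number of bits that we use is asymptotically optimal (Theorem~\ref{thm:precision}). With polynomial width, the bits of the accumulator are equivalent to the memory of a branching program. This gives exactly $\NC$ in a fixed format and exactly $\Lpoly$ at logarithmic precision (Theorem~\ref{thm:poly}).

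If $K\le2^g+1$, then the tensor core is monotone in its accumulator, and the two fixed-precision classes are exactly $\REG\cap\AC$ and $\AC$ (Theorem~\ref{thm:monotone}). Thus the threshold is sharp. In particular, the $\AC$ bound is false for the published bfloat16 arithmetic of the A100 and H100, and so is the $\TC$ bound unless $\TC=\NC$.

\subsection{Organization}
Section~\ref{sec:prelim} defines the arithmetic and the architecture, and Section~\ref{sec:main} states the results. Section~\ref{sec:discussion} discusses positional encoding and other implementations of attention. Section~\ref{sec:proofs} proves the main theorems, with supporting lemmas proved in the appendices. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\N$ for the positive integers, $[n]=\{1,\dots,n\}$, and $Q_m=\{0,\dots,m-1\}$. The symbol $\onev$ denotes a vector of ones, and $\rho$ denotes ReLU. A language is a set of nonempty words over a finite alphabet $\Sigma$, and $\REG$ is the class of regular languages. Automata are deterministic, and $\delta_w$ denotes the map on states induced by a word $w$.

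All complexity classes are non-uniform. We have $\AC\subsetneq\TC\subseteq\NC\subseteq\Lpoly$, and parity is not in $\AC$ \citep{fss}. A \emph{branching program} on $\Sigma^n$ of width $m$ and length $\Lambda$ is a list of instructions $(j_t,(f_{t,a})_{a\in\Sigma})$ for $t\in[\Lambda]$, where $j_t\in[n]$ and $f_{t,a}:Q_m\to Q_m$. On input $w$, it starts in state $0$, applies $f_{t,w_{j_t}}$ for $t=1,\dots,\Lambda$, and outputs a fixed function of the last state. Polynomial-length branching programs recognize exactly $\NC$ for every constant width $m\ge5$ \citep{barrington}, and exactly $\Lpoly$ for polynomial width \citep[see, e.g.,][]{wegener}.

\subsection{Tensor-core arithmetic}
{\bf Floating-point numbers.}
For $p,q\in\N$, let $\emax=2^{q-1}-1$ and $\emin=1-\emax$. The finite floats with $p$ mantissa bits and $q$ exponent bits are
\[
\F_{p,q}=\{k\,2^{e-p}:k,e\in\Z,\ |k|<2^{p+1},\ \emin\le e\le\emax\}.
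\]
The exponent of a float $x\neq0$ is $e(x)=\max\{\lfloor\log_2|x|\rfloor,\emin\}$, and $e(0)=\emin$.

A \emph{format} is a triple $(p,P,q)$. Parameters and activations are stored in $\F=\F_{p,q}$, and sums are accumulated in $\A=\F_{P,q}$. An accumulator has $P+q+1$ bits, and $|\A|<2^{P+q+1}$. We write $\round{\cdot}$ for rounding to nearest in $\F$ with ties to even, and put $x\oplus y=\round{x+y}$ and $x\ominus y=\round{x-y}$. We write $\RZ$ for rounding toward zero into $\A$. To make all operations total, rounding saturates at the largest finite magnitude. None of our constructions overflows.

\medskip\noindent{\bf Block operation.}
A tensor core has a \emph{block size} $K\ge1$ and a number $g\ge0$ of \emph{extra alignment bits}. Both are fixed throughout the paper. Given $c\in\A$ and $\bfa,\bfb\in\F^K$, let $E$ be the largest of $e(c)$ and the numbers $e(a_k)+e(b_k)$ with $a_kb_k\ne0$. Let $\trunc_E$ round toward zero to a multiple of $2^{E-P-g}$. The tensor core returns
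\begin{equation}\label{eq:block}
D(c;\bfa,\bfb)=\RZ\Big(\trunc_E(c)+\sum_{k=1}^K\trunc_E(a_kb_k)\Big),
\end{equation}
where the products and the sum are exact. A block whose products are all zero leaves $c$ unchanged.

For longer vectors, $\dotp(\bfa,\bfb)$ is computed by padding with zeros, cutting the vectors into consecutive blocks of length $K$, and applying \eqref{eq:block} to the blocks from left to right, starting from $c=0$. The matrix product $M\otimes M'$ has entries $\round{\dotp(\bfa,\bfb)}$, where $\bfa$ is a row of $M$ and $\bfb$ is a column of $M'$.

Equation~\eqref{eq:block} follows the bit-level models that \citet{khattak} validated against NVIDIA GPUs.\footnote{Their models allow $E$ to fall slightly below $\emin$ when $c=0$ and all products are in the subnormal range. No nonzero product in our constructions is in that range.} Table~\ref{tab:hardware} lists some of the parameters that they report. We assume that all formats satisfy the following condition, which holds in every row of the table.

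\begin{condition}\label{cond}
$g+1\le p\le P$, \ $P\ge g+7$, \ $K\le2^P$, and $\emax\ge4P$.
\end{condition}

\begin{table}[t]
\centering
\begin{tabular}{llcccc}
\toprule
GPU & Input type & $(p,P,q)$ & $K$ & $g$ & $K\ge2^g+2$\\
\midrule
A100 & bfloat16 & $(7,23,8)$ & 8 & 1 & yes\\
A100 & TF32 & $(10,23,8)$ & 4 & 1 & yes\\
H100 & bfloat16 & $(7,23,8)$ & 16 & 2 & yes\\
H100 & TF32, \texttt{mma.sync} m16n8k8 & $(10,23,8)$ & 8 & 2 & yes\\
H100 & TF32, WMMA & $(10,23,8)$ & 4 & 2 & no\\
\bottomrule
\end{tabular}
\caption{Tensor-core parameters reported by \citet{khattak}.}\label{tab:hardware}
\end{table}

\subsection{Tensor-core transformer}
We adapt the architecture of \citet{pph}, using tensor-core products and a causal mask. A \emph{feed-forward layer} maps $X=[\bfx_1,\dots,\bfx_n]\in\F^{d\times n}$ to
\[
X\oplus\big(W_2\otimes\rho(W_1\otimes X\oplus\bfb_1\onev^\top)\oplus\bfb_2\onev^\top\big).
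\]
An \emph{attention head} computes, for $j\le i$,
\[
s_{ij}=(W^{\rm key}\otimes\bfx_j)^\top\otimes(W^{\rm qry}\otimes\bfx_i),\qquad
\alpha_{ij}=\round{\exp\big(s_{ij}\ominus\max_{j'\le i}s_{ij'}\big)},\qquad
\bfv_j=W^{\rm val}\otimes\bfx_j.
\]
The denominator $\ell_i\ge1$ is the left-to-right sum of $\alpha_{i1},\dots,\alpha_{ii}$, with each addition rounded to nearest in $\A$ (ties to even). The output $\bfo_i$ of the head has coordinates
\begin{equation}\label{eq:head}
(\bfo_i)_r=\round{\dotp\big(((\bfv_1)_r,\dots,(\bfv_i)_r),(\alpha_{i1},\dots,\alpha_{ii})\big)/\ell_i}.
\end{equation}
The division comes last, as in \citet{dao}. Section~\ref{sec:variants} treats the other order. An \emph{attention layer} sums the vectors $W^{\rm out}\otimes\bfo_i$ of its heads from left to right using $\oplus$, and adds the result to $\bfx_i$ using $\oplus$.

A \emph{tensor-core transformer} consists of a format, an embedding $\emb:\Sigma\to\F^d$, positional encodings $\bfp_1,\bfp_2,\ldots\in\F^d$, and a finite sequence of layers with parameters in $\F$. On input $w$, the layers are applied to the columns $\emb(w_i)\oplus\bfp_i$. The word is accepted if the first coordinate of the last output column is positive. The \emph{depth} is the number of layers. The \emph{width} is the largest matrix dimension or number of heads.

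We consider two settings. A \emph{periodic transformer} is a single tensor-core transformer, used for all input lengths, with $\bfp_{i+T}=\bfp_i$ for some $T\in\N$ and all $i$. A \emph{polynomial family}, as in \citet{li24}, has one tensor-core transformer for each length $n$, with depth $O(1)$, width $n^{O(1)}$, and arbitrary positional encodings.

\section{Main results}\label{sec:main}
Sections~\ref{sec:main-regular} and~\ref{sec:main-poly} answer our two questions when $K\ge2^g+2$. Section~\ref{sec:main-monotone} covers all remaining values of $K$ and $g$.

\subsection{Tensor-core transformers recognize all regular languages}\label{sec:main-regular}
\begin{theorem}\label{thm:regular}
Let $K\ge2^g+2$, and fix a format. Every language accepted by an automaton with at most $2^{P-g-4}$ states is recognized by a periodic transformer in this format with two single-head attention layers and nine feed-forward layers.

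Conversely, for all $K$ and $g$, every periodic transformer recognizes a regular language. Hence, if $K\ge2^g+2$, the languages recognized by periodic transformers over all formats are exactly $\REG$.
\end{theorem}

For bfloat16, the bound is $2^{18}$ states with the A100 parameters and $2^{17}$ states with the H100 parameters. This includes parity and the word problem of the symmetric group $S_5$, which is $\NC$-complete \citep{barrington}.

A small example shows the mechanism. Put
\[
u=2^g,\qquad B=2^{P+g+1}.
\]
Consecutive elements of $\A$ are $u$ apart just below $B$ and $2u$ apart just above it. A product equal to $1$ survives alignment when the accumulator is just below $B$, but it is discarded when the accumulator equals $B$. Suppose that $K=4u$, as in both bfloat16 rows of Table~\ref{tab:hardware}. The block made of $u$ copies of $(-2,1,1,1)$ then acts by
\[
B\ \longmapsto\ B-2u\ \longmapsto\ B-u\ \longmapsto\ B.
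\]
This is a cycle of length three, which no composition of monotone maps can have.

The proof strengthens this example in two steps. First, by moving a whole set of accumulator values across $B$, we exchange any two neighbors and restore all the others. This leads to a sequence of summands for every transition map. Second, such a sequence is long, whereas a token supplies only one summand to each accumulator. We therefore let a long stretch of tokens jointly execute the combined transition of the preceding stretches.

The bound on the number of states cannot be avoided by enlarging the network.

\begin{theorem}\label{thm:precision}
Let $r$ be a prime. Suppose that a periodic transformer, of any depth, width, and period, recognizes the words over $\{a,b\}$ in which the number of $a$'s is divisible by $r$. Then $r<2^{P+q+1}$.
\end{theorem}

There is a prime in $(m/2,m]$ for every $m\ge2$, and Condition~\ref{cond} allows $q=O(\log P)$. Thus, for $K\ge2^g+2$, the least number of accumulator bits that suffices for all $m$-state automata is $\log_2m+O(\log\log m)$.

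\subsection{Polynomial-width tensor-core transformers capture $\NC$ and $\Lpoly$}\label{sec:main-poly}
With polynomial width, one dot product in a feed-forward layer is long enough to run an entire branching program.

\begin{theorem}\label{thm:poly}
Let $K\ge2^g+2$.
\begin{enumerate}
\item[(a)] In every fixed format, polynomial families recognize exactly $\NC$.
\item[(b)] Let $\lambda:\N\to\N$ satisfy $\lambda(n)=O(\log n)$. A language is recognized by a polynomial family with $P+q=O(\lambda(n))$ if and only if it has branching programs of polynomial length and width $2^{O(\lambda(n))}$. In particular, polynomial families with $P+q=O(\log n)$ recognize exactly $\Lpoly$.
\end{enumerate}
In both cases, one attention layer and six feed-forward layers suffice.
\end{theorem}

Up to a constant factor, a bit of precision is therefore worth a bit of working memory. At logarithmic precision, one forward pass can solve any problem in logarithmic space.

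\subsection{The threshold on the block size is sharp}\label{sec:main-monotone}
\begin{theorem}\label{thm:monotone}
Let $K\le2^g+1$. In every fixed format, periodic transformers recognize exactly $\REG\cap\AC$, and polynomial families recognize exactly $\AC$.
\end{theorem}

Consequently, in a fixed format, parity can be recognized if and only if $K\ge2^g+2$. Both sides of the threshold occur in Table~\ref{tab:hardware}, even for the same GPU and input type. The upper bound in Theorem~\ref{thm:monotone} uses the argument of \citet{li24}. What has to be added is that the block operation is monotone in $c$ throughout the range $K\le2^g+1$.

\section{Discussions}\label{sec:discussion}
\subsection{The role of positional encoding}
For an $m$-state automaton, our construction only needs to know the position modulo a number of size $O(Km^2\log m)$. When $K$ is a power of two, the lowest $O(\log(Km))$ binary digits of the position suffice. Theorem~\ref{thm:monotone} shows that a periodic encoding does not by itself give access to parity. Some positional information is needed to obtain all regular languages, but none is needed to leave $\AC$. The following is proved in Appendix~\ref{sec:pf-nope}.

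\begin{proposition}\label{prop:nope}
Consider tensor-core transformers with $\bfp_i=0$ for all $i$. None of them recognizes the words of even length over $\{a\}$. If $K\ge2^g+2$, then in every format one of them recognizes a regular language outside $\AC$.
\end{proposition}

\subsection{Other implementations of attention}\label{sec:variants}
\citet{pph} normalize the attention weights before multiplying by the values, and they use no mask. The next proposition, proved in Appendix~\ref{sec:pf-variants}, addresses both choices.

\begin{proposition}\label{prop:variants}
Theorems~\ref{thm:regular}--\ref{thm:monotone} remain true if \eqref{eq:head} uses the weights $\round{\alpha_{ij}/\ell_i}$ and omits the final division. Under either convention, the statements about polynomial families also hold without the causal mask.
\end{proposition}

Our theorems are about the arithmetic model \eqref{eq:block}, and we have not run the constructions on a GPU. The model keeps one accumulator for a whole dot product and visits the blocks from left to right. Kernels that split a dot product among several accumulators, or visit the keys in another order, need a separate analysis.

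The width in Theorem~\ref{thm:regular} is independent of the input length, but it is very large because we use lookup tables. The weights also depend on exact bit patterns, and we make no claim that training finds them.

\section{Proofs}\label{sec:proofs}
Throughout the proofs, $u=2^g$ and $B=2^{P+g+1}$.

\subsection{Proof of Theorem~\ref{thm:regular}}\label{sec:pf-regular}
A \emph{term} is an integer $x\in\F$ with $|x|<B$. A \emph{program} is a sequence of terms whose length is a multiple of $K$. It acts on an accumulator by applying $c\mapsto D(c;\bfx,\onev)$ for each of its blocks $\bfx$ in turn. We encode a state $z\in Q_m$ by the accumulator value $\code z=4uz$.

\begin{definition}
A program \emph{realizes} $f:Q_m\to Q_m$ if, for every $z\in Q_m$, it sends $\code z$ to $\code{f(z)}$, and each of its prefixes, padded with zeros, sends $\code z$ to an integer of magnitude less than $8B$.
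\end{definition}

Appending blocks of zeros does not change the realized map. The following lemma is the main arithmetic step. Its proof is in Appendix~\ref{sec:pf-maps}.

\begin{lemma}\label{lem:maps}
\begin{enumerate}
\item[(a)] For all $K$ and $g$, the identity and the two constant maps on $Q_2$ are realized by programs of at most $17$ blocks.
\item[(b)] If $K\ge2^g+2$ and $2\le m\le2^{P-g-4}$, then every map $Q_m\to Q_m$ is realized by a program of $O(m^2\log m)$ blocks.
\end{enumerate}
\end{lemma}

We next describe the layers. Each layer that we construct writes its results into previously unused coordinates, which hold zero, and leaves all other coordinates unchanged. The first coordinate is reserved for the answer. We call a float \emph{separated} if it is zero or has magnitude at least one. We put $\iota(0)=0$ and $\iota(y)=1$ for $y\ne0$.

\begin{lemma}\label{lem:ff}
The following can be done in every column.
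\begin{enumerate}
\item[(a)] One feed-forward layer computes any number of NOR gates of stored bits, using one hidden unit per gate.
\item[(b)] Given separated coordinates $y_1,\dots,y_k$, two feed-forward layers compute all bits $\iota(y_j)$ and $1-\iota(y_j)$, using $O(k)$ hidden units and coordinates.
\item[(c)] Given separated coordinates $y_1,\dots,y_k$, three feed-forward layers compute any function from $(\iota(y_1),\dots,\iota(y_k))$ to vectors of terms.
\end{enumerate}
\end{lemma}

A \emph{register} is a coordinate that holds a term $x_j$ at each position $j$. Its \emph{content} at position $i$ is $\dotp((x_1,\dots,x_i),\onev)$.

\begin{lemma}\label{lem:head}
Consider any number of registers whose contents always have magnitude less than $8B$. One single-head attention layer writes, for each register and each position, a separated number that is zero if and only if the content is zero.
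\end{lemma}

Lemmas~\ref{lem:ff} and~\ref{lem:head} are proved in Appendix~\ref{sec:pf-layers}. The idea of placing a uniform attention head between token-wise lookup tables, so as to expose a rounded sum, is taken from \citet{pph}. We now use two such heads to run an automaton at the rate of one letter per position.

\begin{lemma}\label{lem:automaton}
Consider an automaton over an alphabet $\Gamma$ with states $Q_m$ and initial state $z_0$. Let $N\ge17K$ be a multiple of $K$. Suppose that programs of length $N$ realize all constant maps on $Q_m$ and all maps $\pi\circ\delta_v\circ\pi^{-1}$, where $v$ is a word and $\pi$ is a permutation of $Q_m$. Suppose also that the $i$-th column contains bits that determine $w_i\in\Gamma$ and $i\bmod4N$. Then two single-head attention layers and nine feed-forward layers can write in each column $i$ any bit-vector-valued function of $w_i$ and $\delta_{w_1\cdots w_{i-1}}(z_0)$.
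\end{lemma}

\begin{proof}
For $t\ge1$, \emph{frame} $t$ consists of the positions $(t-1)N+j$ with \emph{offset} $j\in[N]$. Every frame is a union of blocks, and every column knows its offset and its frame number modulo $4$. Let $w^{(t)}$ be the word in frame $t$, and let $z_t$ be the state after frame $t$. For $t\le0$, let $w^{(t)}$ be empty and let $z_t=z_0$. The \emph{window} of a position $i$ in frame $t$ consists of $w^{(t-2)}$, $w^{(t-1)}$, and the prefix of $w^{(t)}$ ending at $i$.

\medskip\noindent{\bf Step 1: retrieving the window.}
We use registers $R(b,j,a)$ for $b\in\Z/4\Z$, $j\in[N]$, and $a\in\Gamma$. The terms of $R(b,j,a)$ in frame $t$ are as follows, with congruences modulo $4$.
\begin{itemize}
\item If $t\equiv b$, the term at offset $j$ is $\code1$ when the letter there is $a$. All other terms are zero.
\item If $t\equiv b+1$ or $t\equiv b+2$, all terms are zero.
\item If $t\equiv b+3$, the terms form a program realizing the constant map $0$ on $Q_2$, as in Lemma~\ref{lem:maps}(a).
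\end{itemize}
Each term is a function of $w_i$ and $i\bmod4N$, so Lemma~\ref{lem:ff}(c) computes it.

By induction on the frames, the content of $R(b,j,a)$ is $0$ or $\code1$ at every frame boundary, and it is $0$ at the start of every frame $t\equiv b$. Let $i$ be in frame $t$ and let $t'\in\{t-2,t-1,t\}$. From the start of frame $\max\{t',1\}$ up to position $i$, the register $R(t',j,a)$ starts at zero and receives at most one nonzero term. Its content at $i$ is nonzero exactly when position $(t'-1)N+j$ lies in $[i]$ and carries the letter $a$.

We apply Lemma~\ref{lem:head}. The zero pattern of its output, together with $i\bmod4N$, determines the window of $i$. The empty words in the window also tell whether $t=1$, $t=2$, or $t\ge3$.

\medskip\noindent{\bf Step 2: updating the state.}
For each $z\in Q_m$, fix a permutation $\pi_z$ of $Q_m$ with $\pi_z(z)=0$, and define
\[
f_{t,z}=\begin{cases}
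\text{the constant map with value }\pi_z(\delta_{w^{(t-1)}}(z_0))&\text{if }t\le2,\\
\pi_z\circ\delta_{w^{(t-2)}w^{(t-1)}}\circ\pi_z^{-1}&\text{if }t\ge3.
\end{cases}
\]
Fix one program of length $N$ for each map that can occur here. We use registers $S(b,z)$ for $b\in\Z/2\Z$ and $z\in Q_m$. In a frame $t\equiv b\pmod2$, the terms of $S(b,z)$ form the program for $f_{t,z}$. In the other frames they are zero. Every position of frame $t$ determines the same map $f_{t,z}$ from its window, and its offset selects the term that it must supply. Hence Lemma~\ref{lem:ff}(c) computes these terms.

We claim that the content of $S(t,z)$ at the end of frame $t$ is $\code{\pi_z(z_{t-1})}$. For $t\le2$, the register enters the frame with content $\code0$, and the constant map gives the claim. For $t\ge3$, it has content $\code{\pi_z(z_{t-3})}$ at the end of frame $t-2$ by induction. It keeps this content during frame $t-1$, and $f_{t,z}$ sends $\pi_z(z_{t-3})$ to $\pi_z(z_{t-1})$. This proves the claim. We apply Lemma~\ref{lem:head} to these registers.

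\medskip\noindent{\bf Step 3: reading the state.}
Let $i$ be in frame $t\ge2$. The register $S(t-1,z)$ receives only zeros in this frame, so its content at $i$ is $\code{\pi_z(z_{t-2})}$. This is zero exactly when $z=z_{t-2}$. Thus column $i$ determines $z_{t-2}$. If $t=1$, then $z_{t-2}=z_0$ is known without reading these registers. The window contains all letters after frame $t-2$ up to position $i$, so column $i$ determines $\delta_{w_1\cdots w_{i-1}}(z_0)$. A third use of Lemma~\ref{lem:ff}(c) writes the required function.

Every program above starts from the code of a state in its domain. All contents therefore have magnitude less than $8B$, as Lemma~\ref{lem:head} requires.
\end{proof}

To prove the first statement of Theorem~\ref{thm:regular}, we may assume that $m\ge2$. By Lemma~\ref{lem:maps}(b), the hypothesis on programs in Lemma~\ref{lem:automaton} holds for some $N=O(Km^2\log m)$. Let $\emb(w_i)$ and $\bfp_i$ be one-hot encodings of $w_i$ and $i\bmod4N$ in disjoint coordinates. Lemma~\ref{lem:automaton} writes in the first coordinate whether $\delta_{w_1\cdots w_i}(z_0)$ is accepting.

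For the converse, we describe a head by query-indexed accumulators, following \citet{nowak}. While reading the columns $\bfx_1,\bfx_2,\dots$, we maintain the following data:
\begin{enumerate}
\item[(i)] for each $\bfx\in\F^d$, the largest score so far for the query column $\bfx$;
\item[(ii)] for each $\bfx\in\F^d$ and $\mu\in\F$, the denominator obtained with query column $\bfx$ when $\mu$ is used in place of the maximum;
\item[(iii)] for each such $(\bfx,\mu)$ and each value coordinate, the accumulator of the dot product in \eqref{eq:head} after the last complete block;
\item[(iv)] the columns of the current incomplete block.
\end{enumerate}
These data range over a finite set and can be updated from the next column. Together with $\bfx_i$, they determine $\bfo_i$: take $\bfx=\bfx_i$, read $\mu$ from (i), and finish the incomplete block. Hence every layer is a finite-state transducer that emits one column for each column read. The same holds for the periodic embedding. Their composition is again such a transducer, so the accepted language is regular. \qed

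\subsection{Proof of Theorem~\ref{thm:precision}}
Let $T$ be the period of the positional encoding, let $v=ab^{KT-1}$, and consider the infinite input $vvv\cdots$. The embedded columns have period $KT$.

Suppose that the input columns of an attention layer are eventually periodic with a period $T'$ divisible by $K$. Consider the data (i)--(iv) of Section~\ref{sec:pf-regular}. The maxima in (i) are eventually constant, and (iv) is eventually periodic with period $T'$. Each individual entry of (ii) or (iii) is updated using only its own value and the input columns. When sampled at multiples of $T'$, it therefore eventually follows the iterates of one map $\A\to\A$. Every cycle of such a map has length dividing $|\A|!$. Thus all the data, and hence the output columns, are eventually periodic with period $T'\cdot|\A|!$. Feed-forward layers preserve eventual periods.

If there are $h$ attention layers, then the acceptance of $v^t$ is eventually periodic in $t$ with period $(|\A|!)^h$. Since $v^t$ is accepted exactly when $r$ divides $t$, the prime $r$ divides $(|\A|!)^h$. Therefore $r\le|\A|<2^{P+q+1}$. \qed

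\subsection{Proof of Theorem~\ref{thm:poly}}\label{sec:pf-poly}
{\bf Collecting the input.}
This step works for all $K$ and $g$. Let $\emb(w_i)$ and $\bfp_i$ be one-hot encodings of $w_i$ and $i$ in disjoint coordinates. For $j\in[n]$ and $a\in\Sigma$, take the register whose term at position $i$ is $1$ if $(i,w_i)=(j,a)$ and $0$ otherwise. This term is the NOR of two complemented bits, so three feed-forward layers compute it by Lemma~\ref{lem:ff}(a) and (b). Now apply Lemma~\ref{lem:head} and Lemma~\ref{lem:ff}(b). Column $i$ then holds bits $\beta_{j,a}$ that equal $1$ exactly when $j\le i$ and $w_j=a$. We have used one attention layer, five feed-forward layers, and width $O(n|\Sigma|)$.

\medskip\noindent{\bf From branching programs to transformers.}
Consider a branching program of length $\Lambda$ and width $m$, where $2\le m\le2^{P-g-4}$. By modifying its last instruction, we may assume that it ends in state $1$ when it accepts and in state $0$ otherwise. By Lemma~\ref{lem:maps}(b), each $f_{t,a}$ is realized by a program of a common length $N=O(Km^2\log m)$.

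We add one feed-forward layer with a group of $N$ hidden units for each pair $(t,a)$, ordered by increasing $t$. Every unit of group $(t,a)$ copies the bit $\beta_{j_t,a}$. The first row of $W_2$ contains the program for $f_{t,a}$ at the indices of this group. In the last column, the group contributes this program if $w_{j_t}=a$, and it contributes only zero products otherwise. The dot product therefore runs the branching program from $\code0$. It returns $\code1=4u>0$ on acceptance and $0$ on rejection. In the other columns, some instructions are skipped, which causes no overflow. The layer has $\Lambda|\Sigma|N$ hidden units.

Condition~\ref{cond} gives $2^{P-g-4}\ge8$, so width $5$ is available in every format. This gives all of $\NC$. For width $m=2^{O(\lambda(n))}$, take $P=g+7+\lceil\log_2(Km)\rceil$, $p=g+1$, and the least $q$ with $\emax\ge4P$. Then $P+q=O(\lambda(n))$. The transformer has polynomial width because $\lambda(n)=O(\log n)$.

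\medskip\noindent{\bf From transformers to branching programs.}
Let $b=P+q+1$. The scalar quantities computed by a constant-depth transformer can be arranged in $O(1)$ stages. A quantity in the first stage depends on one input letter. Every later quantity is a dot product, a left-to-right sum, a maximum, or a function of at most two scalars, with arguments from earlier stages. It can be computed by reading a fixed list of $n^{O(1)}$ earlier quantities in order, while storing at most $2K+1$ floats.

Suppose that all earlier quantities have branching programs of width at most $m$ and length at most $\Lambda$. To compute the new quantity, run the branching programs of its arguments one after another. The state consists of the stored floats and the state of the current branching program. When one of them ends, update the stored floats with its output and reset the second component to $0$. The resulting branching program has width at most $2^{(2K+1)b}m$ and length $n^{O(1)}\Lambda$.

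After $O(1)$ stages, the width is $2^{O(b)}$ and the length is polynomial. This proves (b). In a fixed format the width is constant, which completes the proof of (a). \qed

\subsection{Proof of Theorem~\ref{thm:monotone}}
We use the following lemma, proved in Appendix~\ref{sec:pf-mono}.

\begin{lemma}\label{lem:mono}
If $K\le2^g+1$, then $c\mapsto D(c;\bfa,\bfb)$ is nondecreasing on $\A$ for all $\bfa,\bfb\in\F^K$.
\end{lemma}

We also use three classical facts.
\begin{enumerate}
\item[(F1)] A language is star-free if and only if it is accepted by an automaton with an aperiodic transition monoid \citep{schutzenberger}, and if and only if it is first-order definable with order \citep{mcnaughton}. Such languages are in $\AC$.
\item[(F2)] A regular language $L$ in $\AC$ is first-order definable with order and predicates for positions modulo some $T$ \citep{bcst}. By (F1), there is then a star-free language $L'$ over $\Sigma\times\Z/T\Z$ such that $w\in L$ if and only if $(w_1,1)(w_2,2)\cdots(w_n,n)\in L'$.
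\item[(F3)] Every star-free language is accepted by a cascade of two-state automata in which each letter acts as the identity or as a constant \citep{krohn,meyer}. In a cascade, each automaton reads the input letter together with the states of the earlier automata before that letter, and acceptance depends on the final states.
\end{enumerate}

\noindent{\bf Upper bounds.}
A nondecreasing map $f:\A\to\A$ satisfies $f^{|\A|}=f^{|\A|+1}$, since each of its orbits is monotone. By Lemma~\ref{lem:mono}, the automaton with states $\A$ that reads the blocks of a dot product has an aperiodic transition monoid. By (F1), $\dotp$ is computable in $\AC$. The same argument applies to left-to-right rounded sums and to maxima. All other operations are functions on fixed finite sets. A polynomial family consists of $O(1)$ stages of polynomially many such operations, so its language is in $\AC$. A periodic transformer is a special case of a polynomial family, and its language is regular by Theorem~\ref{thm:regular}.

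\medskip\noindent{\bf Lower bounds.}
Every language in $\AC$ has constant-depth, polynomial-size circuits of NOR gates. Collect the input as in Section~\ref{sec:pf-poly} and evaluate the circuit by Lemma~\ref{lem:ff}(a). This gives a polynomial family.

Now let $L\in\REG\cap\AC$. Take $T$ and $L'$ from (F2) and a cascade for $L'$ from (F3). Let $N=17KT$, and let $\bfp_i$ encode $i\bmod4N$, which determines $i\bmod T$. The identity and the constant maps on $Q_2$ form a set that is closed under composition and conjugation. By Lemma~\ref{lem:maps}(a), Lemma~\ref{lem:automaton} therefore applies to each automaton of the cascade. We apply it to them in order. Each application writes the letter read by the next automaton, and the last one writes the acceptance bit. \qed

\section{Conclusion}\label{sec:conclusion}
We have characterized fixed-precision transformers under tensor-core arithmetic for every block size and every number of extra alignment bits. Below the threshold $K=2^g+2$, they obey the familiar $\AC$ bound. At or above it, two attention layers recognize every regular language given enough accumulator bits, and polynomial-width networks are equivalent to branching programs whose memory is proportional to the precision. Limitations proved from the monotonicity of rounding therefore need not hold for the arithmetic of GPUs. It remains open whether one attention layer suffices in Theorem~\ref{thm:regular}, and which regular languages are recognized with no positional encoding or with the standard rotary encoding.

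\appendix

\section{Technical lemmas}
The set $\A$ contains all integers of magnitude at most $2^{P+1}$, and all its elements of larger magnitude are integers. For $k\in\{0,1,2,3\}$, it contains all multiples of $2^ku$ of magnitude at most $2^kB$, and these are its only elements in $[2^{k-1}B,2^kB]$. To \emph{add} a term $x$ means to apply the block $(x,0,\dots,0)$.

\begin{lemma}\label{lem:integer}
Let $c\in\A$ be an integer and let $\bfx$ be a block of terms. Then
\[
D(c;\bfx,\onev)=\RZ\Big(c+\sum_{k=1}^Kx_k'\Big),
\]
where $x_k'=x_k$ if $|c|<B$, and $x_k'=\trunc_{e(c)}(x_k)$ otherwise. In particular, the result is an integer of magnitude at most $|c|+\sum_k|x_k|$.
\end{lemma}

\begin{proof}
Every term satisfies $e(x_k)+e(1)\le P+g$. If $|c|<B$, then $E\le P+g$, so $\trunc_E$ fixes all integers. Otherwise $E=e(c)$, and $\trunc_E$ fixes $c$ because $c$ is a multiple of $2^{e(c)-P}$.
\end{proof}

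The next lemma moves the values below a threshold and fixes the others. For $s=2$, it reverses the order of $(\theta-1)u$ and $\theta u$.

\begin{lemma}\label{lem:shift}
Let $K\ge2^g+2$ and $M=2^{P-g-2}$. For $\theta\in\{0,\dots,M\}$ and $s\in\{-1,1,2\}$, there is a program $J(\theta,s)$ of $O(\log(\theta+2))$ blocks that acts as follows for $y\in\{0,\dots,M\}$:
\[
yu\ \longmapsto\ \begin{cases}(y+s)u&\text{if }y<\theta,\\ yu&\text{if }y\ge\theta\text{ and }y-\theta\text{ is even.}\end{cases}
\]
In these cases, the accumulator has magnitude less than $2B$ after every block. The magnitudes of the terms in each block sum to less than $B$.
\end{lemma}

\begin{proof}
Let $H=2^{P-1}$ and $\Delta=(y-\theta)u$, so that $|\Delta|\le2^{P-2}$. Let $\chi=1$ if $y<\theta$ and $\chi=0$ otherwise. Put $\nu=-u$, $u$, or $u+1$ according as $s=-1$, $1$, or $2$. The program has five steps, and we evaluate each block by Lemma~\ref{lem:integer}.
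\begin{enumerate}
\item Add $-2^ju$ for each power $2^j$ in the binary expansion of $\theta$. All partial sums are integers of magnitude at most $2^{P-2}$, so the result is $\Delta$.

\item Add $B/2$ twice. The first sum $B/2+\Delta$ is a multiple of $u$ in $(0,B)$. The second sum $B+\Delta$ is a multiple of $u$ in $(0,B)$ if $\chi=1$, and a multiple of $2u$ in $[B,2B)$ if $\chi=0$. Both sums lie in $\A$, so the result is $B+\Delta$.

\item Apply one block consisting of the term $H-B$, then $|\nu|$ copies of $\operatorname{sign}(\nu)$, and then zeros. This fits because $1+|\nu|\le u+2\le K$. The number $H-B=-(2^{g+2}-1)2^{P-1}$ is even, and it lies in $\F$ because $p\ge g+1$. If $\chi=1$, nothing is truncated. If $\chi=0$, the terms are truncated to multiples of $2$, which removes the copies of $\pm1$ and keeps $H-B$. The sum is $H+\Delta+\chi\nu$. Since $2u<2^{P-2}$, it is an integer in $[0,2^P-u]$, so it is not rounded.

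\item Add $u-1$, then $B/2$, then $-B/2$. The first addition is exact and gives a value in $[0,2^P)\subseteq[0,B/2)$. The second sum lies in $[B/2,B)$, so it is rounded down to a multiple of $u$. The third addition is exact. Since $u$ divides $H$ and $\Delta$, the result is
\[
H+\Delta+u\left\lfloor\frac{\chi\nu+u-1}{u}\right\rfloor=H+\Delta+\chi su.
\]

\item Add $-H$, and then add $2^ju$ for each power $2^j$ in the binary expansion of $\theta$. All partial sums are integers of magnitude at most $2^P$, so the result is $(y+\chi s)u$.
\end{enumerate}
All numbers added are terms by Condition~\ref{cond}. The bound on the accumulator follows from the values above. The only block with several nonzero terms is that of step 3, where the magnitudes sum to at most $B-H+u+1<B$.
\end{proof}

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:maps}}\label{sec:pf-maps}
In all programs below, the accumulator has magnitude at most $4B$ after every block, and the magnitudes of the terms in a block sum to less than $B$. By Lemma~\ref{lem:integer}, every prefix then gives an integer of magnitude less than $8B$. It remains to check the final values.

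\medskip\noindent{\bf Part (a).}
A block of zeros realizes the identity. For the constant map $0$, add $B/2$ eight times and then add $-B/2$ eight times. While $|c|<8B$, the truncation step is at most $8$, so these terms are never truncated. Starting from $0$, all operations are exact and the result is $0$. Starting from $\code1=4u$, the first seven sums are multiples of $4u$ below $4B$, so they are exact. The eighth sum $4B+4u$ is rounded down to $4B$, and the remaining additions lead to $0$. For the constant map $1$, also add $4u$ at the end.

\medskip\noindent{\bf Part (b).}
Fix $z\in\{0,\dots,m-2\}$. We first realize the transposition of $z$ and $z+1$. Describe an accumulator value $yu$ by its \emph{relative coordinate} $y-4z$, and write $J'(\theta,s)=J(4z+\theta,s)$. We apply the following programs from top to bottom. The table gives the relative coordinate reached from each initial state, and columns for nonexistent states are to be ignored.
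\begin{center}
\begin{tabular}{lrrrr}
\toprule
Initial state & $z-1$ & $z$ & $z+1$ & $z+2$\\
\midrule
At the start & $-4$ & $0$ & $4$ & $8$\\
After $J'(4,1)$ three times & $-1$ & $3$ & $4$ & $8$\\
After $J'(4,2)$ & $1$ & $5$ & $4$ & $8$\\
After $J'(8,-1)$ & $0$ & $4$ & $3$ & $8$\\
After $J'(4,-1)$ three times & $-3$ & $4$ & $0$ & $8$\\
After $J'(0,-1)$ & $-4$ & $4$ & $0$ & $8$\\
\bottomrule
\end{tabular}
\end{center}
A state smaller than $z$ is below the threshold in every application. It moves in the same way as $z-1$, never falls below its initial value, and returns to that value. A state larger than $z+1$ is never below the threshold and does not move. Whenever a program is applied, its threshold and all coordinates at or above the threshold are even. All values of $y$ and all absolute thresholds lie in $[0,4m]$, and $4m\le2^{P-g-2}$. Hence every use of Lemma~\ref{lem:shift} is valid, and the transposition is realized.

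Next, apply $J'(4,1)$ four times and then $J'(4,-1)$ four times. The relative coordinates change as
\[
(-4,0,4,8)\ \longmapsto\ (0,4,4,8)\ \longmapsto\ (-4,4,4,8),
\]
and Lemma~\ref{lem:shift} applies for the same reasons. This realizes the \emph{merge} that sends $z$ to $z+1$ and fixes all other states.

Finally, let $f:Q_m\to Q_m$ be arbitrary. First apply a permutation that sends each nonempty fiber of $f$ to an interval. Then use at most $m-1$ merges to collapse each interval to its largest element. Then apply a permutation that sends the element representing each nonempty fiber $f^{-1}(z)$ to $z$. The composition is $f$. Each permutation is a product of at most $\binom m2$ adjacent transpositions, so we use fewer than $m^2$ transpositions and merges. Each of them takes $O(\log m)$ blocks. \qed

\subsection{Proofs of Lemmas~\ref{lem:ff} and~\ref{lem:head}}\label{sec:pf-layers}
We use two observations.

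First, suppose that a dot product has only one nonzero product, that one of its factors is a signed power of two, and that both factors and the product have magnitudes in $[2^{\emin},2^{\emax}]$. Then the product belongs to $\F$, and $E$ is its exponent in the block where it occurs. It is therefore returned exactly. This justifies every copy, negation, and scaling below.

Second, the dot product of a vector over $\{0,-1\}$ with a vector of bits is $0$ if all products vanish, and it is at most $-1$ otherwise. Indeed, by Lemma~\ref{lem:integer}, the first nonzero block gives a negative integer, and later blocks cannot increase it. Its magnitude stays at most $B+K$, since the terms $-1$ are discarded once $|c|\ge B$.

\begin{proof}[Proof of Lemma~\ref{lem:ff}]
For (a), give a hidden unit the weight $-1$ on the inputs of the gate and the bias $1$. By the second observation, it outputs their NOR. The matrix $W_2$ copies this bit to an unused coordinate.

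For (b), the first layer has the hidden units $\rho(y_j)$ and $\rho(-y_j)$. At most one of them is nonzero, so it writes their sum $|y_j|$ exactly. The second layer has the hidden unit $h_j=\rho(1\ominus|y_j|)$, which equals $1-\iota(y_j)$ because $y_j$ is separated. It writes $h_j$ and, using an output bias, $(-h_j)\oplus1=\iota(y_j)$.

For (c), apply (b), and use a third layer with one hidden unit for each pattern in $\{0,1\}^k$. This unit is the NOR of the $k$ bits that signal a disagreement with the pattern. Exactly one unit equals $1$. The corresponding column of $W_2$ contains the desired vector of terms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:head}]
Set $W^{\rm key}=W^{\rm qry}=0$, and let $W^{\rm val}$ select the registers. Then $\alpha_{ij}=1$ for all $j\le i$. Since $2^{P+1}+1$ rounds to $2^{P+1}$ in $\A$, we have $\ell_i=\min\{i,2^{P+1}\}$. A register with content $c$ yields the head output $\round{c/\ell_i}$. By Lemma~\ref{lem:integer}, $c$ is an integer. The output is therefore zero if $c=0$, and its magnitude lies in $[2^{-P-1},8B]$ otherwise. Let $W^{\rm out}$ multiply it by $2^{P+1}$ and place it in an unused coordinate. The result is separated, and its magnitude is at most $2^{2P+g+5}\le2^{\emax}$.
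\end{proof}

\subsection{Proof of Lemma~\ref{lem:mono}}\label{sec:pf-mono}
It suffices to compare consecutive elements $c<c'$ of $\A$. Let $E,E'$ be their alignment exponents, and let $\sigma,\sigma'$ be the corresponding arguments of $\RZ$ in \eqref{eq:block}. If $E=E'$, the claim follows because $\trunc_E$ and $\RZ$ are nondecreasing.

Suppose that $E\ne E'$. Then $e(c)\ne e(c')$, so $c$ and $c'$ are nonzero and have the same sign. Since $D(-c;-\bfa,\bfb)=-D(c;\bfa,\bfb)$, we may assume that they are positive. Thus, for some integer $e$,
\[
c'=2^e,\qquad c=2^e-2^{e-1-P},\qquad E'=e,\qquad E=e-1.
\]
Put $\eta=2^{e-1-P-g}$, so that $c'-c=2^g\eta$. Neither accumulator is truncated. The products are truncated to multiples of $\eta$ in $\sigma$, and to multiples of $2\eta$ in $\sigma'$. A positive product therefore contributes at most $\eta$ to $\sigma-\sigma'$, and any other product contributes at most $0$. If $k$ products are positive, then
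\[
\sigma-\sigma'\le(k-2^g)\eta.
\]
For $k\le2^g$, this gives $\sigma\le\sigma'$, and we are done. Otherwise $k=K=2^g+1$, so all products are positive. Then $\sigma'\ge2^e$ and $\sigma\le\sigma'+\eta$. The number $\sigma'$ and all elements of $\A$ that are at least $2^e$ are multiples of $2\eta$. Hence $\A$ has no element in $(\sigma',\sigma'+\eta]$, and $\RZ(\sigma)\le\RZ(\sigma'+\eta)=\RZ(\sigma')$. \qed

\subsection{Proof of Proposition~\ref{prop:nope}}\label{sec:pf-nope}
For the first statement, we show that the columns of every layer are eventually constant on the input $aaa\cdots$. This holds for the embedding and is preserved by feed-forward layers.

Consider a head whose input columns are eventually constant. For all large $i$, the query and the maximum score are the same, so $\alpha_{ij}$ does not depend on $i$. The denominators are then nondecreasing in $i$, and hence eventually constant. In a given value coordinate, all sufficiently late factors of the dot product form one fixed pair $(v,\alpha)$ with $0\le\alpha\le1$. If $v\alpha=0$, the dot product is eventually constant. By symmetry, it remains to consider $v\alpha>0$.

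For $k\in[K]$, let $D_k(c)$ be the result of a block with $k$ copies of this pair followed by zeros. Put $\varepsilon=e(v)+e(\alpha)\le\emax$ and $\eta=2^{\varepsilon-P-g}$. The sum inside such a block is a multiple of $\eta$, and $\RZ$ preserves this property. So, after one such block, the accumulator $c$ is a multiple of both $\eta$ and $2^{e(c)-P}$. It is then fixed by $\trunc_E$, where $E=\max\{e(c),\varepsilon\}$. From this point on,
\[
D_k(c)=\RZ\big(c+k\trunc_E(v\alpha)\big),\qquad\text{and hence}\qquad c\le D_k(c)\le D_K(c).
\]
The accumulators after complete blocks are thus eventually nondecreasing, and they reach a fixed point of $D_K$. By the displayed inequalities, this point is fixed by every $D_k$. The head output is therefore eventually constant. It follows that the acceptance of $a^n$ is eventually independent of $n$.

For the second statement, Theorem~\ref{thm:regular} gives a periodic transformer for parity, with some period $T$. Use its layers over the alphabet $\{0,1\}\times[T]$, with the embedding $(a,j)\mapsto\emb(a)\oplus\bfp_j$ and no positional encoding. The resulting language is regular by Theorem~\ref{thm:regular}. If it were in $\AC$, then fixing the second components to $1,\dots,T,1,\dots,T,\dots$ would put parity in $\AC$. \qed

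\subsection{Proof of Proposition~\ref{prop:variants}}\label{sec:pf-variants}
{\bf Upper bounds.}
In Section~\ref{sec:pf-regular}, index the accumulators in (iii) by a candidate denominator $\ell\in\A$ with $\ell\ge1$, in addition to $(\bfx,\mu)$. The correct denominator is read from (ii). Each accumulator is still updated using only its own value and the input columns. The proofs of regularity and of Theorem~\ref{thm:precision} then apply as written. The simulations by branching programs and circuits only acquire one more stage per attention layer, and they do not depend on the mask.

\medskip\noindent{\bf Constructions.}
In the head of Lemma~\ref{lem:head}, multiply $W^{\rm val}$ by $2^{P+1}$ and keep $W^{\rm out}$. At position $i$, a term $x$ now produces the product $\gamma_ix$, where $\gamma_i=2^{P+1}\round{1/\ell_i}\ge1$.

If $i\ge2^{P+1}$, the attention weight is exactly $2^{-P-1}$. The products and their exponents are then the same as before, so the conclusion of Lemma~\ref{lem:head} holds.

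Let $i<2^{P+1}$. All products are multiples of $2^{-p}$, and truncation and rounding preserve this property. The number written by $W^{\rm out}$ is therefore an integer, and in particular it is separated. Since $i\gamma_i\le2^{P+2}$, its magnitude is at most $2^{2P+3}B\le2^{\emax}$. If the register has received no nonzero term, this number is zero. If it has received exactly one, that product has magnitude at least $2^E\ge1$ in its block, so the number is nonzero. Thus the zero test remains correct for registers with at most one nonzero term so far.

In each use of Lemma~\ref{lem:automaton}, replace $N$ by a multiple of $N$ that is at least $2^{P+1}$, and enlarge the period accordingly. All positions $i<2^{P+1}$ then lie in frame $1$. There the lookups depend only on the registers $R(t',j,a)$ with $t'\in\{-1,0,1\}$, each of which has at most one nonzero term so far. The registers used to collect the input in Section~\ref{sec:pf-poly} also have at most one nonzero term. Hence all constructions remain valid.

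Finally, the constructions of polynomial families use attention only to collect the input. Without the mask, every column receives the bits that the last column received before, and the answer is unchanged. \qed

\end{document}
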